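# The Slack Threshold in Tree Metric Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree metrics represent dissimilarities by path lengths, and the largest additive error measures how badly a tree treats an individual pair. We study the problem of minimizing this $\ell_\infty$ error. In 1996, Agarwala, Bafna, Farach, Paterson and Thorup gave a $3$-approximation and proved that ratios below $9/8$ are NP-hard. We treat the problem as a feasibility question over ultrametrics with one unknown height per point. We prove that every ratio below $3/2$ is NP-hard, and we achieve ratio $3/2+\eta$ in quasi-polynomial time for every $\eta>0$. Hence $3/2$ is the exact threshold of NP-hardness, unless NP has quasi-polynomial time algorithms. In polynomial time, we improve the ratio from $3$ to $2$.

## 1 Introduction

Fitting a tree to a matrix of dissimilarities is a basic problem of numerical taxonomy and phylogenetics [4]. The data points become the leaves of a weighted tree, and path lengths should match the data. If all leaves must be equally far from a root, the tree is a dendrogram and its metric is an *ultrametric*. The ultrametric with the least maximum error can be found in polynomial time [7].

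General trees are harder, because each point has its own unknown distance from the root. Agarwala et al. [1] fix these distances from one row of the input and then fit an ultrametric, which gives a $3$-approximation. They also prove that ratios below $9/8$ are NP-hard. This leaves open where the threshold lies between $9/8$ and $3$. We know of no earlier improvement to either bound.

Our problem is related to the work of Maity and Das [11] on individually fair hierarchical clustering. They ask for the least slack at which an ultrametric can dominate the data while obeying upper bounds on near neighbors. They point out that such local bounds can combine into a global obstruction. A similar effect appears in our lower and upper bounds. Chains of close pairs encode choices in our lower bound. In our algorithms, each obstruction caused by a chain reveals information about the root distances of individual points.

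Formally, given dissimilarities $d$ on $n$ points, let $\varepsilon^\star(d)$ be the least value of $\|T-d\|_\infty$ over all tree metrics $T$. The central quantity is the precision $R$ to which we know the distances from some root of an optimal tree.

Section 4 contains the main results. Theorem 1 shows that every ratio below $3/2$ is NP-hard. Theorem 3 shows that, for a suitable root, $O(\log n)$ landmark points determine all root distances to precision $R=\varepsilon^\star$. A single row of the input guarantees only $R=2\varepsilon^\star$. Theorem 5 turns precision $R$ into a tree with error $\varepsilon^\star+R/2$, using the height constrained agglomerative clustering (HCAC) algorithm of Section 5.

Our contributions are the following.

- We raise the NP-hardness bound from $9/8$ to $3/2$, even for metrics with three nonzero distances.
- We match this bound with a $(3/2+\eta)$-approximation in quasi-polynomial time.
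- We give a deterministic polynomial time $2$-approximation.
- We prove the same three bounds for trees that must dominate the data.

These results determine the best ratio for quasi-polynomial time. For polynomial time, they leave it between $3/2$ and $2$.

## 2 Related Work

**Fitting ultrametrics and trees.** Farach, Kannan and Warnow [7] use spanning trees to decide whether an ultrametric exists between given lower and upper bounds. Agarwala et al. [1] reduce tree fitting to ultrametric fitting, and Chepoi and Fichet [5] derive these results through subdominant ultrametrics. Ma, Wang and Zhang [10] study trees that dominate the data. Later work treats other norms [2, 6, 9] and data streams [3]. We keep the passage between rooted trees and ultrametrics used in [1], and the spanning tree computation of [7]. The difference is that we revise the root distances repeatedly and allow a root that is not a data point.

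**Individual fairness and slack.** Maity and Das [11] study dominating ultrametrics with upper bounds on $k$-nearest neighbor pairs. They do not consider the approximability of tree fitting. We borrow their language of feasibility and minimal slack. Our proofs use none of their theorems.

**Constraint satisfaction.** Steel [12] proved that it is NP-hard to find a tree in which prescribed pairs of paths are disjoint. Our reduction also forces disjoint paths, but must do so with a large metric margin. Lemma 2 is a halving argument of the kind used by Yannakakis [13] for cliques and independent sets, and by Feder and Hell [8] for full constraint satisfaction problems. The updates in HCAC resemble unit propagation for Horn formulas.

## 3 Problem Setup

Let $V$ be a set of $n\ge3$ points. The input is a symmetric function $d:V\times V\to\mathbb Q_{\ge0}$ with $d(i,i)=0$. It need not satisfy the triangle inequality. Let $L$ denote its encoding length.

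**Definition 1 (Tree Metric).** A tree metric $T$ on $V$ is the path length function of a tree with leaf set $V$ and nonnegative edge lengths.

By suppressing nodes of degree two and inserting edges of length zero, we may assume that all internal nodes have degree three. We regard edges as segments and write $[i,j]$ for the path between $i$ and $j$.

**Definition 2 (Feasibility and Minimal Slack).** A tree metric $T$ is an *$\varepsilon$-fit* if $|T(i,j)-d(i,j)|\le\varepsilon$ for all $i,j$. The minimal slack $\varepsilon^\star(d)$ is the least $\varepsilon$ for which an $\varepsilon$-fit exists. A *$c$-approximation* returns a $c\,\varepsilon^\star(d)$-fit.

The minimum exists because there are finitely many tree shapes, and each gives a linear program.

**Definition 3 (Heights and Ceilings).** Let $\rho$ be a point of a tree, possibly inside an edge. The *height* $h_i$ is the distance from $\rho$ to $i\in V$. A vector $u\in\mathbb R^V$ is an *$(\varepsilon,R)$-ceiling* if, for some $\varepsilon$-fit and some point $\rho$ of its tree,
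$$u_i-R\le h_i\le u_i\qquad\forall i\in V.$$

**Definition 4 (Merge Depth).** A merge depth is a symmetric real function $\gamma$ on pairs of distinct points such that
$$\gamma(i,j)\ge\min\{\gamma(i,k),\gamma(k,j)\}\qquad\text{for all distinct } i,j,k.$$
Equivalently, $M-\gamma$ defines an ultrametric for a large constant $M$.

We use two standard facts.

**(F1)** For a tree rooted at $\rho$, the number $\gamma^\star(i,j)=\frac12(h_i+h_j-T(i,j))$ is the length of the common part of $[\rho,i]$ and $[\rho,j]$. Hence $\gamma^\star$ is a merge depth, and $\gamma^\star(i,j)\le h_i$.

**(F2)** If $\gamma$ is a merge depth and $z_i\ge\gamma(i,j)$ for all $i\ne j$, then $z_i+z_j-2\gamma(i,j)$ defines a tree metric.

For (F2), take the dendrogram of $M-\gamma$. Give leaf $i$ the level $z_i$, and give the lowest common ancestor of $i$ and $j$ the level $\gamma(i,j)$. Use the differences of levels as edge lengths.

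## 4 Feasibility Theory

Suppose that an $\varepsilon$-fit exists. We ask how much additional slack an efficient algorithm needs in order to find a tree.

### 4.1 Necessary Slack Under Local Constraints

We first show that additional slack of almost $\varepsilon/2$ is necessary.

**Theorem 1 (Necessary Slack).** For every integer $N\ge2$, it is NP-hard to distinguish
$$\varepsilon^\star(d)\le N\qquad\text{from}\qquad\varepsilon^\star(d)\ge\tfrac32N-1,$$
even when $d$ is a metric with nonzero values in $\{3N+2,\,5N,\,6N\}$. Consequently, $c$-approximation is NP-hard for every constant $c<3/2$.

*Proof.* We reduce from 3-SAT.

*Construction.* A *chain with $r$ blocks* is a sequence of points $p_0,\dots,p_{rN}$. Its $s$-th block is $p_{(s-1)N},\dots,p_{sN}$. Thus each consecutive pair lies in exactly one block.

Create four terminals $t_1,t_2,t_3,t_4$. The first copy of the formula consists of these chains:

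- For each clause, a chain from $t_1$ to $t_2$ with three blocks, labeled by the literals of the clause.
- For each variable $v$, a chain from $t_3$ to $t_4$ with two blocks, labeled $v$ and $\neg v$.

The second copy is the same, except that clause chains run from $t_1$ to $t_3$ and variable chains run from $t_2$ to $t_4$. Every nonterminal point belongs to just one chain.

A clause block and a variable block *conflict* if they are in the same copy and have opposite labels. A pair of points is *close* if they are consecutive in a chain. It is *far* if one point lies in each of two conflicting blocks.

No pair is both close and far. Indeed, a close pair contains a nonterminal point $p$ and lies in the chain of $p$, whereas every far partner of $p$ lies in a disjoint chain. For $p\neq q$, define
$$d(p,q)=\begin{cases}3N+2&\text{if the pair is close},\\ 6N&\text{if the pair is far},\\ 5N&\text{otherwise}.\end{cases}$$
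These values lie in $[3N,6N]$, so $d$ is a metric.

*Satisfiable formulas.* Fix a satisfying assignment. Take a star with four arms of length $N$, and place the terminals at the four tips.

In each chain, select one block with a true label. Place its points in order along the path between the two tips of the chain, at spacing $2$. Place all earlier points of the chain at the first tip and all later points at the second.

Let $\delta(p,q)\in[0,2N]$ be the resulting distance in the star. Close pairs have $\delta\le2$. Of two conflicting blocks, at least one has a false label, so it sits entirely at a tip. The other block does not enter that arm. Hence far pairs have $\delta\ge N$.

Attach each point to its position by a leaf edge of length $2N$, so that $T=\delta+4N$ on distinct pairs. Then $T$ lies in $[4N,4N+2]$ on close pairs, in $[5N,6N]$ on far pairs, and in $[4N,6N]$ on all others. So $T$ is an $N$-fit.

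*Unsatisfiable formulas.* Let $T$ be any tree metric. If $[t_1,t_2]$ and $[t_3,t_4]$ are disjoint, the path joining them lies on both $[t_1,t_3]$ and $[t_2,t_4]$. So in at least one copy, the path between the clause terminals meets the path between the variable terminals. Fix that copy and a common point $o$.

The paths between consecutive points of a chain cover the path between its terminals. Hence every chain of this copy has a consecutive pair whose path contains $o$. Select one such pair in each chain.

For each variable, declare true the label of the block containing its selected pair. Some clause is false under this assignment. Its selected pair $p,p'$ lies in a block with a false label. That block conflicts with the block containing the selected pair $q,q'$ of the corresponding variable. So $\{p,q\}$ and $\{p',q'\}$ are far.

Since $o\in[p,p']\cap[q,q']$, the triangle inequality through $o$ gives
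$$T(p,q)+T(p',q')\le T(p,p')+T(q,q').\tag{1}$$
If $T$ is an $\varepsilon$-fit, then $2(6N-\varepsilon)\le2(3N+2+\varepsilon)$. Therefore $\varepsilon\ge\frac32N-1$.

Finally, given $c<3/2$, choose $N$ with $cN<\frac32N-1$. A $c$-approximation then decides satisfiability. ∎

Each upper bound in this argument concerns only two neighbors in a chain. Together, these bounds force every chain to make a choice at the same point of the tree.

### 4.2 Recovering Heights From Few Landmarks

We next show that, for some root, the heights of a few points determine all heights to precision $\varepsilon$.

Fix $\varepsilon>0$ and an $\varepsilon$-fit $T$, and put $m=\lfloor\log_2n\rfloor+1$. For every root $\rho$,
$$d(i,j)\le h_i+h_j+\varepsilon\quad\text{for all } i,j,\tag{2}$$
$$d(i,j)\ge h_i+h_j-\varepsilon\quad\text{if }\rho\in[i,j].\tag{3}$$

**Definition 5 (Covered Set).** Distinct points $i,j$ are *red neighbors* at $\rho$ if $d(i,j)\ge h_i+h_j$, and *blue neighbors* otherwise. A set $X\subseteq V$ is *covered* at $\rho$ if there is $J\subseteq V$ with $|J|\le m$ such that every point of $X\setminus J$ has a red neighbor in $J$.

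**Lemma 2 (Halving).** If $X$ is not covered at $\rho$, then there is $J\subseteq X$ with $|J|\le m$ such that every point of $V$ has a blue neighbor in $J$.

*Proof.* Let $\Gamma(j)$ consist of $j$ and its red neighbors. Start with $P=X$. While $P$ is nonempty and some $j\in V$ has $|\Gamma(j)\cap P|\ge|P|/2$, remove $\Gamma(j)$ from $P$.

Since $n<2^m$, there are at most $m$ steps. Since $X$ is not covered, the process stops with $P\ne\emptyset$. At that time, every point of $V$ is a blue neighbor of more than half of $P$.

By double counting, for every nonempty $Y\subseteq V$, some $p\in P$ is a blue neighbor of more than half of $Y$. Start with $Y=V$. Repeatedly add such a point $p$ to $J$ and remove its blue neighbors from $Y$. After at most $m$ steps, $Y$ is empty. ∎

**Theorem 3 (Landmarks).** There is a root $\rho$, within distance $\varepsilon$ of a node of the tree, for which one of the following holds.

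**(A)** There is a nonempty $J\subseteq V$ with $|J|\le3m$ such that
$$h_i\le\max_{j\in J}\big(d(i,j)-h_j\big)\le h_i+\varepsilon\qquad\forall i\notin J.$$

**(B)** There are disjoint nonempty $J_1,J_2\subseteq V$, each of size at most $m$, such that
$$h_i-\varepsilon\le\max_{s\in\{1,2\}}\ \min_{j\in J_s}\big(d(i,j)-h_j\big)\le h_i\qquad\forall i\in V.$$

*Proof.* Each edge splits $V$ into two *sides*. We first find a root with one of these properties:

- **(A′)** There is a set $J$ with $|J|\le3m$ such that every point outside $J$ has a red neighbor in $J$.
- **(B′)** The root lies on an edge neither of whose sides is covered.

Suppose that no root has either property. Then, at every point of every edge, exactly one side of that edge is covered.

Parametrize an edge by $[0,1]$. The heights are continuous in the parameter, and red pairs are defined by weak inequalities. So the parameters at which a given side is covered form a closed set. The two closed sets partition $[0,1]$, and hence one of them is the whole interval.

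Orient each edge away from the side that is covered along it. Every orientation of a finite tree has a sink $\nu$. If $\nu$ is internal, the leaf sets of its three branches are all covered at $\nu$. If $\nu$ is a leaf, then $V\setminus\{\nu\}$ is covered at $\nu$, and the singleton $\{\nu\}$ is covered trivially. In both cases (A′) holds at $\nu$, a contradiction.

So some root $\rho$ satisfies (A′) or (B′). If it is farther than $\varepsilon$ from both ends of its edge, slide it until it is at distance $\varepsilon$ from one end. For pairs on opposite sides, $h_i+h_j=T(i,j)$ does not change. Pairs on the same side stay blue, since $h_i+h_j\ge T(i,j)+2\varepsilon>d(i,j)$. No color changes, so the property is preserved.

Under (A′), a red neighbor gives the lower bound in (A), and (2) gives the upper bound.

Under (B′), apply Lemma 2 to the two sides $X_1,X_2$ to obtain $J_s\subseteq X_s$. Every $i$ has a blue neighbor in each $J_s$, so both minima in (B) are at most $h_i$. Now choose $s$ with $i\notin X_s$. Then $\rho\in[i,j]$ for all $j\in J_s$. By (3), the minimum over $J_s$ is at least $h_i-\varepsilon$. ∎

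The landmarks and their heights are unknown, but there are few enough possibilities to list them all.

**Proposition 4 (A Short List of Ceilings).** Given $d$ and rationals $\varepsilon>0$ and $\eta\in(0,\frac12]$, one can list $(n/\eta)^{O(\log n)}$ vectors, in polynomial time per vector, with the following property. If an $\varepsilon$-fit exists, one of the vectors is an $(\varepsilon,(1+\eta)\varepsilon)$-ceiling.

*Proof.* For $j\in V$, define
$$G_j=\Big\{\tfrac12\big(d(j,a)+d(j,b)-d(a,b)\big)+k\eta\varepsilon\ :\ a,b\in V,\ k\in\mathbb Z,\ |k|\le3/\eta\Big\}.$$
This set has $O(n^2/\eta)$ elements. Enumerate all sets $J$, and all pairs $J_1,J_2$, of the sizes in Theorem 3. For each landmark $j$, enumerate all values $\hat h_j\in G_j$.

For a set $J$, list the vector
$$u_i=\max_{j\in J}\big(d(i,j)-\hat h_j\big)\quad(i\notin J),\qquad u_j=\hat h_j+\eta\varepsilon\quad(j\in J).$$
For a pair $J_1,J_2$, list the vector
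$$u_i=\varepsilon+\max_{s}\min_{j\in J_s}\big(d(i,j)-\hat h_j\big).$$
The list has the stated size.

Now take an $\varepsilon$-fit, the root $\rho$ from Theorem 3, and a node $\nu$ within distance $\varepsilon$ of $\rho$. For each $j$, the distance from $j$ to $\nu$ equals $\frac12(T(j,a)+T(j,b)-T(a,b))$ for some $a,b\in V$. If $\nu$ is a leaf, take $a=b=\nu$. Otherwise take $a$ and $b$ in the two branches at $\nu$ that do not contain $j$.

Hence $h_j$ is within $\frac52\varepsilon$ of the same expression in $d$. So $G_j$ contains a value $\hat h_j\in[h_j-\eta\varepsilon,h_j]$. With these values and the correct landmarks, Theorem 3 gives $h_i\le u_i\le h_i+(1+\eta)\varepsilon$ for all $i$. ∎

### 4.3 A Constructive Upper Bound

The next theorem converts a ceiling into a tree. Only half of the uncertainty $R$ enters the error.

**Theorem 5 (Constructive Sufficiency).** There is a polynomial time algorithm that takes $d$, rationals $\varepsilon,R>0$, and $u\in\mathbb Q^V$, and returns either an $(\varepsilon+R/2)$-fit or INFEASIBLE. It returns a fit whenever $u$ is an $(\varepsilon,R)$-ceiling.

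*Proof sketch.* Lower bounds on heights give lower bounds on merge depths, and these propagate along chains. If a pair is then forced too close together, the sum of its two heights must be larger than assumed. The ceiling limits how much of the increase either point can supply, so both lower bounds can safely be raised. Section 5 gives the algorithm and the full proof.

### 4.4 The Approximation Threshold

We now combine Theorem 5 with two sources of ceilings.

**Theorem 6 (Approximation Ratios).** Tree metric fitting under the $\ell_\infty$ norm has the following deterministic algorithms.

1. A $2$-approximation in polynomial time.
2. For every $\eta\in(0,\frac12]$, a $(\frac32+\eta)$-approximation in time $(n/\eta)^{O(\log n)}\,\mathrm{poly}(L)$.

*Proof.* Call a procedure a *$c$-test* if, given a rational $\varepsilon>0$, it returns a $c\varepsilon$-fit or INFEASIBLE, and it returns a fit whenever $\varepsilon\ge\varepsilon^\star$. By Lemma 10 in Appendix A, polynomially many calls to a $c$-test give a $c$-approximation.

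For part 1, fix $a\in V$ and put $u_i=d(a,i)+\varepsilon$. If an $\varepsilon$-fit exists, rooting it at $a$ shows that $u$ is an $(\varepsilon,2\varepsilon)$-ceiling. So Theorem 5 with $R=2\varepsilon$ gives a $2$-test.

For part 2, decrease $\eta$ to $1/\lceil1/\eta\rceil$. Apply Theorem 5 with $R=(1+\eta)\varepsilon$ to every vector from Proposition 4, and return any fit that is found. This is a $\frac{3+\eta}2$-test. ∎

Let QP be the class of problems solvable in deterministic time $2^{(\log L)^{O(1)}}$. Theorems 1 and 6 give the threshold.

**Corollary 7 (Sharp Threshold).** Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. Then $c$-approximation is NP-hard for every constant $c<3/2$ and for no constant $c>3/2$. The infimum of the ratios achievable in quasi-polynomial time is exactly $3/2$.

The same holds under the domination requirement of [10, 11]. Let $\beta^\star(d)$ be the least $\beta$ for which some tree metric satisfies $d\le T\le d+\beta$.

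**Corollary 8 (Dominating Trees).** Approximating $\beta^\star(d)$ within any constant below $3/2$ is NP-hard. The ratios $2$ and $\frac32+\eta$ are achievable in the running times of Theorem 6.

The proof is in Appendix B.

## 5 Height Constrained Agglomerative Clustering (HCAC)

This section proves Theorem 5. HCAC keeps a tentative height $y_i$ for each point. For distinct points, define
$$w_y(p,q)=\tfrac12\big(y_p+y_q-d(p,q)-\varepsilon\big),$$
$$\gamma_y(i,j)=\max_{i=p_0,\dots,p_r=j}\ \min_{1\le s\le r}w_y(p_{s-1},p_s),$$
where the maximum is over paths in the complete graph on $V$.

Concatenating paths shows that $\gamma_y$ is a merge depth. Paths with one edge show that $\gamma_y\ge w_y$. The function $\gamma_y$ is the single linkage hierarchy for the similarities $w_y$, and a maximum spanning tree yields it in $O(n^2)$ operations.

> **Algorithm 1: HCAC**
>
> **Require:** dissimilarities $d$, parameters $\varepsilon,R>0$, vector $u$
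>
> **Ensure:** an $(\varepsilon+R/2)$-fit, or INFEASIBLE
>
> 1. Set $y_i\gets u_i-R$ for all $i$.
> 2. If $y_i>u_i$ for some $i$, return INFEASIBLE.
> 3. Compute $\gamma\gets\gamma_y$.
> 4. If some $i\ne j$ satisfy $\gamma(i,j)>y_i+R/4$, set $y_i\gets y_i+R/4$ and go to step 2.
> 5. If some $i\ne j$ satisfy $y_i+y_j-2\gamma(i,j)<d(i,j)-\varepsilon-R$, put $S=d(i,j)-\varepsilon+2\gamma(i,j)$. Set $y_i\gets S-u_j$ and $y_j\gets S-u_i$, and go to step 2.
> 6. Return the tree metric $\widehat T(i,j)=y_i+y_j-2\gamma(i,j)+R/2$ for $i\neq j$.

We first show that the tentative heights never pass the true ones.

**Lemma 9 (Height Invariant).** Suppose that $u$ is an $(\varepsilon,R)$-ceiling, witnessed by a fit $T$ with heights $h$. Then $y\le h$ throughout the run. In particular, HCAC does not return INFEASIBLE.

*Proof.* Initially $y=u-R\le h$. Assume that $y\le h$ before an update, and let $\gamma^\star$ be as in (F1). Since $T\le d+\varepsilon$,
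$$w_y(p,q)\le\tfrac12\big(h_p+h_q-T(p,q)\big)=\gamma^\star(p,q).$$
Because $\gamma^\star$ is a merge depth, its minimum along any path from $i$ to $j$ is at most $\gamma^\star(i,j)$. Hence $\gamma\le\gamma^\star$.

In step 4, the new value satisfies
$$y_i+R/4<\gamma(i,j)\le\gamma^\star(i,j)\le h_i.$$

In step 5,
$$h_i+h_j=T(i,j)+2\gamma^\star(i,j)\ge d(i,j)-\varepsilon+2\gamma(i,j)=S.$$
Since $h\le u$, we get $h_i\ge S-u_j$ and $h_j\ge S-u_i$.

So both updates preserve $y\le h\le u$. ∎

**Correctness.** Suppose that HCAC reaches step 6, on any input. Put $z_i=y_i+R/4$. Step 4 does not apply, so $z_i\ge\gamma(i,j)$ for all $i\ne j$. By (F2), $\widehat T(i,j)=z_i+z_j-2\gamma(i,j)$ is a tree metric.

Step 5 does not apply, and $\gamma\ge w_y$. Therefore
$$d(i,j)-\varepsilon-R\ \le\ y_i+y_j-2\gamma(i,j)\ \le\ d(i,j)+\varepsilon.$$
Adding $R/2$ gives $|\widehat T(i,j)-d(i,j)|\le\varepsilon+R/2$.

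**Runtime of HCAC.** Scale the input so that $d$, $\varepsilon$, $u$ and $R/4$ are integral. Then $y$ and $2\gamma$ stay integral. Put $x_i=y_i-u_i+R$. Initially $x=0$, and the algorithm stops as soon as some $x_i$ exceeds $R$.

Step 5 sets both $x_i$ and $x_j$ to $x'=S-u_i-u_j+R$. Its condition is exactly $x'>x_i+x_j$. So no coordinate ever decreases, and by integrality
$$(1+x')^2\ge\big((1+x_i)+(1+x_j)\big)^2\ge4(1+x_i)(1+x_j).$$
Thus step 5 multiplies $\prod_i(1+x_i)$ by at least $4$. This product is at most $(1+R)^n$ while the run continues, so step 5 is applied $O(n\log(1+R))$ times.

Step 4 raises a coordinate by $R/4$, so it is applied at most $4n+1$ times. In total, HCAC uses $O(n^3\log(1+R))$ arithmetic operations on integers of polynomial length. Together with Lemma 9 and correctness, this proves Theorem 5. ∎

**Complexity of the remaining step.** The only superpolynomial part of Theorem 6 is the enumeration in Proposition 4. A polynomial time construction of a list containing an $(\varepsilon,\theta\varepsilon)$-ceiling would give ratio $1+\theta/2$ in polynomial time. One row of the input gives $\theta=2$. By Theorem 1, no constant $\theta<1$ is possible unless $\mathrm P=\mathrm{NP}$.

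## 6 Conclusion and Future Work

We studied $\ell_\infty$ tree fitting as an ultrametric feasibility problem with an unknown height for each point. Chains of local constraints make every ratio below $3/2$ NP-hard. Logarithmically many landmarks, followed by height propagation, achieve every ratio above $3/2$. Height propagation alone gives ratio $2$ in polynomial time.

The main remaining question is whether ratios between $3/2$ and $2$ can be achieved in polynomial time. By Corollary 7, NP-hardness cannot rule this out unless $\mathrm{NP}\subseteq\mathrm{QP}$. It would also be useful to obtain ratio $2$ within the $O(n^2)$ running time of [1].

## References

[1] R. Agarwala, V. Bafna, M. Farach, M. Paterson, and M. Thorup. On the approximability of numerical taxonomy (fitting distances by tree metrics). *SIAM Journal on Computing*, 28(3):1073–1085, 1999. Preliminary version in SODA 1996.

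[2] N. Ailon and M. Charikar. Fitting tree metrics: Hierarchical clustering and phylogeny. *SIAM Journal on Computing*, 40(5):1275–1291, 2011.

[3] A. Carmel, D. Das, E. Kipouridis, and E. Pipis. Fitting tree metrics and ultrametrics in data streams. In *ICALP*, 2025.

[4] L. L. Cavalli-Sforza and A. W. F. Edwards. Phylogenetic analysis: Models and estimation procedures. *American Journal of Human Genetics*, 19:233–257, 1967.

[5] V. Chepoi and B. Fichet. $\ell_\infty$-approximation via subdominants. *Journal of Mathematical Psychology*, 44(4):600–616, 2000.

[6] V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis, and M. Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. *Journal of the ACM*, 71(2), 2024.

[7] M. Farach, S. Kannan, and T. Warnow. A robust model for finding optimal evolutionary trees. *Algorithmica*, 13:155–179, 1995.

[8] T. Feder and P. Hell. Full constraint satisfaction problems. *SIAM Journal on Computing*, 36(1):230–246, 2006.

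[9] E. Kipouridis. Fitting tree metrics with minimum disagreements. In *ESA*, 2023.

[10] B. Ma, L. Wang, and L. Zhang. Fitting distances by tree metrics with increment error. *Journal of Combinatorial Optimization*, 3:213–225, 1999.

[11] B. Maity and S. Das. Individual fairness in hierarchical clustering. arXiv preprint, August 2026.

[12] M. Steel. The complexity of reconstructing trees from qualitative characters and subtrees. *Journal of Classification*, 9:91–116, 1992.

[13] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.

## Appendix A: From Feasibility to Approximation

**Lemma 10.** Let $c\ge1$ be rational. A $c$-approximation can be computed with polynomially many calls to a $c$-test and polynomial additional time.

*Proof.* Scale $d$ to be integral and let $M=\max_{i,j}d(i,j)$. We may assume $M\geq1$. Let $b$ be the denominator of $c$, and put $Q=(2n)!$.

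For a fixed tree shape, the least error is the value of a linear program. Its $2n-2$ nonnegative variables are the edge lengths and the error. Its coefficients lie in $\{0,\pm1\}$ and its right-hand sides are integers. By Cramer's rule, its value is a rational with denominator at most $Q$. In particular, this holds for $\varepsilon^\star$.

Maintain numbers $\varepsilon_0<\varepsilon_1$ such that $\varepsilon_0\le\varepsilon^\star$ and the test returns a fit at $\varepsilon_1$. Start with $\varepsilon_0=0$ and $\varepsilon_1=M$, which is valid because $\varepsilon^\star\le M$. Run the test at the midpoint. Move $\varepsilon_1$ to the midpoint if it returns a fit, and move $\varepsilon_0$ there otherwise. Stop when $c(\varepsilon_1-\varepsilon_0)<1/(bQ^2)$.

Take the tree returned at $\varepsilon_1$ and optimize its edge lengths by linear programming. The resulting error $\varepsilon'$ satisfies
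$$\varepsilon'\le c\,\varepsilon_1<c\,\varepsilon^\star+\frac1{bQ^2}.$$
The rational $\varepsilon'-c\,\varepsilon^\star$ has denominator at most $bQ^2$. Hence it is not positive. ∎

## Appendix B: Proof of Corollary 8

*Proof.* For hardness, use the instance of Theorem 1. If the formula is satisfiable, lengthen each leaf edge of the $N$-fit by $N/2$. This gives $d\le T\le d+2N$, so $\beta^\star\le2N$. If it is unsatisfiable, then (1) gives $12N\le2(3N+2+\beta^\star)$, so $\beta^\star\ge3N-2$. The ratio of these bounds tends to $3/2$.

For the algorithms, let $\beta>0$. Put $\varepsilon=\beta/2$ and $d'(i,j)=d(i,j)+\beta/2$ for $i\ne j$. If $\beta\ge\beta^\star$, then $d'$ has an $\varepsilon$-fit.

Run a $c$-test from the proof of Theorem 6 on $d'$. Any tree it returns satisfies, on distinct pairs,
$$d-\tfrac{c-1}2\beta\le T\le d+\tfrac{c+1}2\beta.$$
Lengthening every leaf edge by $(c-1)\beta/4$ gives $d\le T\le d+c\beta$. This is a $c$-test for the dominating problem.

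The proof of Lemma 10 applies to this problem too. Its linear programs have the same form, and a star with edges of length $M/2$ shows that $\beta^\star\le M$. ∎
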